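# Limit laws of kernel correlation estimates for Cox processes with short- or long-range dependent arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Kou proved that the kernel estimate of the autocorrelation function of a Cox process is asymptotically normal when the arrival rate is bounded and mixes quickly. They left long-range dependent rates and higher-order correlations open. We remove the dependence condition. For every ergodic rate with enough moments, every order of correlation, and fixed or vanishing bandwidth, we give a necessary and sufficient condition for the estimate to have a limit law. We then identify this law for functionals of long-memory Gaussian processes and for heavy-tailed two-state rates. Short-range dependence turns out to be neither necessary nor sufficient for normality. Finally, we construct a confidence interval that is asymptotically exact for log Gaussian rates whatever their memory exponent.

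## 1. Introduction

A Cox process is a point process $N$ that is Poisson once a random arrival rate $\lambda(s)$ is given. Photon streams from single-molecule experiments are a leading example. There the rate follows the conformation of a molecule, and its autocorrelation function (ACF) $C(t)=\operatorname{cov}(\lambda(0),\lambda(t))$ can decay like a small power of $t$ [Kou and Xie (2004)]. Inference on $C$ therefore has to allow for long memory.

Zhang and Kou (2010) proposed a kernel estimate $\hat C_{\mu,h}(t)$ based on the arrivals in $[0,T]$. Their Theorem 4.1 states that
$$
\sqrt T\{\hat C_{\mu,h}(t)-E\hat C_{\mu,h}(t)\}\xrightarrow{D}N(0,\sigma^2),\qquad \sigma^2=\lim T\operatorname{var}\hat C_{\mu,h}(t).\tag{1.1}
$$
It requires a fixed bandwidth $h$, a known mean $\mu$, and a bounded rate with integrable $\rho$-mixing coefficients. They give versions for finite Markov chains and for bounded functions of short-memory Gaussian sequences, and they pose long-range dependence and higher-order correlations as open problems. In their long-memory simulation, nominal 95% intervals had coverage between 57% and 66%.

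The other limit theorems we know for such point process statistics also rest on weak dependence. They assume summable cumulants [Heinrich and Klein (2014); Biscio and Lavancier (2016)], strong mixing [Jalilian, Guan and Waagepetersen (2019)], or sufficiently fast decorrelation [Svane, Biscio and Waagepetersen (2023); Błaszczyszyn, Yogeshwaran and Yukich (2026); Cong, Xia and Yukich (2026)]. For the total count $N([0,T])$, in contrast, conditioning on the rate gives limit theorems without mixing [Grandell (1976); Rootzén (1976); Korolev (1996)].

We carry this conditioning idea over to kernel estimates of correlations of any order, and obtain three results.

- Under ergodicity and a moment condition alone, the Poisson part of the error is asymptotically normal and independent of the rate. The mean may be unknown and the bandwidth may vanish. This gives an exact criterion for convergence and for normality.
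- For the two standard long-memory mechanisms we find the limit law of the ACF estimate. It can be normal, of Hermite type or stable, or a convolution of one of these with a normal law.
- A single data-driven interval has the right asymptotic coverage for mixing rates and for the log Gaussian model of Zhang and Kou, with any memory exponent.

Section 2 defines the estimators, and Section 3 gives the general theorem. Section 4 derives the limit laws of the ACF estimate. Section 5 treats confidence intervals, and Section 6 concludes. All proofs are in the supplement at the end.

## 2. Kernel estimation of the correlation functions

Let $p\ge2$ be the order of the correlation; the ACF has $p=2$.

**Assumption 1.** The rate $\lambda(s)\geq 0$, $s\in\mathbb R$, is measurable, stationary and ergodic, and $E\lambda(0)^{2p-1}<\infty$.

**Assumption 2.** The kernel $f$ is a bounded symmetric density supported in $[-b,b]$.

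**Assumption 3.** Either $h>0$ is fixed, or $h\to0$ and $Th^{p-1}\to\infty$.

All four kernels used by Zhang and Kou are bounded. Write
$$
f_h(x)=f(x/h)/h,\qquad w=f*f,\qquad w_h=f_h*f_h .
$$
Put $\mu=E\lambda(0)$, $\xi=\lambda-\mu$ and $\hat\mu=N([0,T])/T$. Let $\bar\lambda$ and $\bar\xi$ be the averages of $\lambda$ and $\xi$ over $[0,T]$. The symbol $\nu$ stands for either $\mu$ or $\hat\mu$.

**The ACF.** With $\hat\lambda_h(s)=\int f_h(x-s)N(dx)$, the estimate of Zhang and Kou and its bias-corrected form are
$$
\hat C_{\nu,h}(t)=\frac1{T-2bh-t}\int_{bh}^{T-bh-t}(\hat\lambda_h(s)-\nu)(\hat\lambda_h(s+t)-\nu)\,ds,
$$
$$
\tilde C_{\nu,h}(t)=\hat C_{\nu,h}(t)-\hat\mu\, w_h(t).
$$
They coincide for $t\ge2bh$.

**Higher orders.** Let $\mathbf t=(t_1,\dots,t_p)$ with $0=t_1\le\dots\le t_p$, and let $\mathcal T=[bh,T-bh-t_p]$. We estimate $E\prod_j\xi(t_j)$ by
$$
\check C_\nu(\mathbf t)=\frac1{|\mathcal T|}\int_{\mathcal T}\int_{\neq}\prod_{j=1}^p f_h(x_j-s-t_j)\{N(dx_j)-\nu\,dx_j\}\,ds,
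$$
where $\int_{\ne}$ runs over distinct $x_1,\dots,x_p$. This is the time average of $\prod_j(\hat\lambda_h(s+t_j)-\nu)$ after deleting the terms that use an arrival twice. If the rate were observed, the corresponding statistic would be
$$
C^\circ_\nu(\mathbf t)=\frac1{|\mathcal T|}\int_{\mathcal T}\prod_{j=1}^p\{(f_h*\lambda)(s+t_j)-\nu^\circ\}\,ds,
$$
where $\nu^\circ=\mu$ if $\nu=\mu$, and $\nu^\circ=\bar\lambda$ if $\nu=\hat\mu$.

## 3. Asymptotic distribution of the Poisson variation

Write $E_\lambda$ for expectation given the whole path of $\lambda$. We say that $Z_T\to Z$ *given $\lambda$* if $E_\lambda e^{i\theta\cdot Z_T}\to Ee^{i\theta\cdot Z}$ in probability for every $\theta$. This property survives $o_p(1)$ perturbations. It makes $Z_T$ asymptotically independent of every sequence of functions of $\lambda$.

**Theorem 3.1.** *Under Assumptions 1–3, for $\nu=\mu$ and for $\nu=\hat\mu$,*
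$$
Z_T(\mathbf t)=\sqrt{Th^{p-1}}\,\{\check C_\nu(\mathbf t)-C_\nu^\circ(\mathbf t)\}\to N(0,\tau^2)\quad\text{given }\lambda.
$$
*The convergence holds jointly for finitely many $\mathbf t$, with a jointly normal limit.*

*(i) If $h\to0$, the limits at distinct $\mathbf t$ are independent, and*
$$
\tau^2=\pi(\mathbf t)\,E\prod_{j=1}^p\lambda(t_j)\int w(u)^p\,du,
$$
*where $\pi(\mathbf t)$ is the number of coordinate permutations that fix $\mathbf t$.*

*(ii) If $h$ is fixed, the convergence is also joint with that of $\sqrt T(\hat\mu-\bar\lambda)$. For $\mathbf t=(0,t)$ and $\psi(u)=w_h(u-t)+w_h(u+t)$,*
$$
\tau^2=h\,E\Big[\lambda(0)\Big(\int_{\mathbb R}\psi(u)\xi(u)\,du\Big)^2\Big]+h\int_0^\infty\psi(u)^2\{C(u)+\mu^2\}\,du .
$$

No rate of decay of any correlation is assumed. In the next statement, $Z$ is standard normal and independent of $V$, and constants count as normal variables.

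**Corollary 3.2.** *Under Assumptions 1–3, let $c_T$ be any constants, and let $a_T>0$ satisfy $a_T/\sqrt{Th^{p-1}}\to\kappa<\infty$.*

*Then $a_T(\check C_\nu-c_T)$ converges in distribution if and only if $a_T(C^\circ_\nu-c_T)$ does. If the second limit is $V$, the first is $V+\kappa\tau Z$, which is normal if and only if $V$ is.*

*If $\tau>0$, then $\check C_\nu-c_T$ is never $o_p((Th^{p-1})^{-1/2})$.*

For the ACF, Assumption 1 asks for three moments. This number cannot be lowered.

**Proposition 3.3.** *Let $p=2$ and $\nu=\mu$, and fix $t$ and $h$. For every $q<3$ there is a stationary ergodic rate with $E\lambda(0)^q<\infty$ for which $Z_T(0,t)$ is not tight.*

## 4. Asymptotic distribution of the ACF estimate

From now on $p=2$, the lag $t\ge0$ is fixed, and Assumptions 1–3 hold. The function $\psi$ of Theorem 3.1 is a probability density on $(0,\infty)$. Define
$$
C_h(t)=\int_0^\infty\psi(u)C(u)\,du,\qquad
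U_T=\frac1T\int_0^T\!\!\int_0^\infty\psi(u)\{\xi(s)\xi(s+u)-C(u)\}\,du\,ds .
$$
Put $V_T=U_T$ if $\nu=\mu$, and $V_T=U_T-\bar\xi^{\,2}$ if $\nu=\hat\mu$. If $t>0$ and $C$ is twice continuously differentiable near $t$, then $C_h(t)=C(t)+O(h^2)$, because $w$ is symmetric.

**Lemma 4.1.** *Up to errors that are $O(1/T)$ in $L^1$, uniformly over bounded $h$,*
$$
\tilde C_{\nu,h}(t)=\check C_\nu(0,t),\qquad C_\nu^\circ(0,t)=C_h(t)+V_T .
$$

Suppose that $a_TV_T\xrightarrow{D}V$ and $a_T/\sqrt{Th}\to\kappa\in[0,\infty]$. The results of Section 3 then give
$$
\begin{aligned}
a_T\{\tilde C_{\nu,h}(t)-C_h(t)\}&\xrightarrow{D}V+\kappa\tau Z&&\text{if }\kappa<\infty,\\
\sqrt{Th}\,\{\tilde C_{\nu,h}(t)-C_h(t)\}&\xrightarrow{D}\tau Z&&\text{if }\kappa=\infty .
\end{aligned}\tag{4.1}
$$
A similar competition between bandwidth and memory is known in kernel density estimation [Wu and Mielniczuk (2002)].

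### ρ-mixing arrival rate

We first check that (1.1) is recovered under weaker conditions. Let $\rho(r)$ be the maximal correlation between $\sigma(\lambda(s):s\le0)$ and $\sigma(\lambda(s):s\ge r)$.

**Theorem 4.2.** *Suppose that $E\lambda(0)^4<\infty$ and $\sum_j\rho(2^j)<\infty$. Then $\sqrt{Th}\{\tilde C_{\nu,h}(t)-C_h(t)\}$ has a centered normal limit. If $h\to0$, the limit is $N(0,\tau^2)$. If $h$ is fixed, (1.1) also holds.*

### Functionals of Gaussian processes

**Assumption 4.** $\lambda(s)=g(W(s))$, with $E\lambda(0)^4<\infty$ and $C(0)>0$. Here $W$ is a centered stationary Gaussian process whose ACF $\gamma$ is continuous, with $\gamma(0)=1$. For large $r$, $\gamma$ is twice differentiable, and there are $c_\gamma,H,\epsilon>0$ such that
$$
\gamma(r)\sim c_\gamma r^{-H},\qquad |\gamma'(r)|+|\gamma''(r)|=O(r^{-1-\epsilon})\qquad(r\to\infty).
$$

This includes the log Gaussian model of Zhang and Kou,
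$$
g(x)=Me^x,\qquad\gamma(r)=(1+a|r|)^{-H}.\tag{4.2}
$$

Expand $g-\mu=\sum_{q\ge1}g_q\mathrm{He}_q$ in monic Hermite polynomials, and let $k$ be the first index with $g_k\ne0$. The limit law depends on how the ACF responds to a level shift of $W$:
$$
E[\{g(W(0)+x)-\mu\}\{g(W(u)+x)-\mu\}]=\sum_{q\ge0}J_q(u)x^q .\tag{4.3}
$$
Ranks defined through level shifts appear in Ho and Hsing (1997). Giraitis and Taqqu (1999) use coefficients of the form (4.3) for quadratic forms in polynomials of a directly observed Gaussian sequence.

Put $J_q^h=\int_0^\infty\psi(u)J_q(u)\,du$. Let $J_q^*=J_q^h$ if $h$ is fixed, and $J_q^*=J_q(t)$ if $h\to0$. Let $m\le\infty$ be the least $q\ge1$ with $J^*_q\ne0$. When $h\to0$, call $t$ *regular* if each $J_q$ with $1\le q<m$ vanishes near $t$. Finally, set
$$
d=m\ \text{ if }\nu=\mu,\qquad d=\min(m,2k)\ \text{ if }\nu=\hat\mu .
$$

For $qH<1$, the variables $n^{-1}\gamma(n)^{-q/2}\sum_{i=1}^n\mathrm{He}_q(W(i))$ converge jointly in distribution to Hermite variables $\zeta_q$ [Dobrushin and Major (1979); Taqqu (1979); Bai and Taqqu (2013), Theorem 3.3]. The variable $\zeta_1$ is normal with variance $2/\{(1-H)(2-H)\}$. The others are not normal, and $\zeta_2$ has a Rosenblatt law.

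**Theorem 4.3.** *Suppose that Assumption 4 holds and, if $h\to0$, that $t$ is regular.*

*(i) If $dH>1$, then $\sqrt{Th}\{\tilde C_{\nu,h}(t)-C_h(t)\}$ has a centered normal limit, which is $N(0,\tau^2)$ if $h\to0$.*

*(ii) If $dH=1$, then (4.1) holds with $a_T=\sqrt{T/\log T}$ and $V\sim N(0,\,2\,d!\,c_\gamma^d(J_d^*)^2)$.*

*(iii) If $dH<1$, then (4.1) holds with $a_T=\gamma(T)^{-d/2}$ and*
$$
V=J_d^*\zeta_d-\mathbf 1\{\nu=\hat\mu,\ d=2k\}\,g_k^2\zeta_k^2 .
$$

In particular, for fixed $h$ and known mean, the estimate is normal at rate $\sqrt T$ if and only if $mH>1$. The squared term in (iii) is the effect of estimating the mean, as for linear time series [Hosking (1996)].

The next result shows that, outside exceptional lags, $m$ is 1 or 2 however large $k$ is.

**Proposition 4.4.** *Under Assumption 4, for $u>0$ and with $g_0=0$,*
$$
J_1(u)=2\sum_{q\ge1}(q+1)!\,g_qg_{q+1}\gamma(u)^q,
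$$
$$
J_2(u)=\sum_{q\ge0}\{(q+1)(q+1)!\,g_{q+1}^2+(q+2)!\,g_qg_{q+2}\}\gamma(u)^q .
$$
*Let $m_0=1$ if some product $g_qg_{q+1}$ is nonzero, and $m_0=2$ otherwise. For fixed $h$, we have $m=m_0$ at all large $t$. For $h\to0$, every $t>0$ with $\gamma(t)$ outside a discrete subset of $(-1,1)$ is regular and has $m=m_0$.*

Zhang and Kou expected normality to go together with $\int_0^\infty C<\infty$. The following examples, with $h$ fixed, show that neither property implies the other.

1. In model (4.2), $g_q=\mu/q!$, so $J_1=2C$. For $H<1$,
$$
\gamma(T)^{-1/2}\{\tilde C_{\nu,h}(t)-C_h(t)\}\xrightarrow{D}N\Big(0,\frac{8C_h(t)^2}{(1-H)(2-H)}\Big).
$$
At the value $H=1/2$ of their simulation, the estimate is thus still normal, but at rate $T^{1/4}$.

2. Let $g(x)=1+\mathbf 1\{x>0\}$ and $1/2<H<1$. Then $k=1$, so $\int C=\infty$. Since $g-\mu$ is odd, $m=2$ at large $t$, and the estimate is normal at rate $\sqrt T$.

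3. Let $g(x)=5+\sin x-\frac12e^{3/2}\sin2x$ and $1/3<H<1/2$. Then $g-\mu$ is odd and $g_1=0$, so $k\ge3$. The rate is bounded and $\int|C|<\infty$, yet at large $t$ the limit is Rosenblatt.

### Two-state processes with heavy-tailed sojourns

Let $\lambda$ be the stationary process that alternates between levels $\lambda_A$ and $\lambda_B$, with independent i.i.d. sequences of positive sojourn times $A_i$ and $B_i$. Suppose that, for some $1<\alpha<2$,
$$
x^\alpha P(A_1>x)\to c_A>0,\qquad x^\alpha P(B_1>x)\to c_B\ge0 .
$$
Let $\chi_A$ and $\chi_B$ be the independent stable limits of $n^{-1/\alpha}\sum_{i\le n}(A_i-EA_i)$ and $n^{-1/\alpha}\sum_{i\le n}(B_i-EB_i)$, with $\chi_B=0$ if $c_B=0$. Stable limits for time averages of such processes are classical [Taqqu, Willinger and Sherman (1997)].

**Theorem 4.5.** *For this rate, (4.1) holds with $a_T=T^{1-1/\alpha}$ and*
$$
V=\frac{\{(\lambda_A-\mu)^2-C^*\}\chi_A+\{(\lambda_B-\mu)^2-C^*\}\chi_B}{(EA_1+EB_1)^{1/\alpha}},
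$$
*where $C^*=C_h(t)$ if $h$ is fixed and $C^*=C(t)$ if $h\to0$.*

## 5. Confidence interval construction

**Approximating the variance.** We estimate the two sources of variation separately. The Poisson part is explicit by Theorem 3.1(i). The part due to $\lambda$ is extrapolated from shorter windows with an estimated exponent, in the spirit of Hall, Jing and Lahiri (1998) and Robinson (2005).

Choose an integer $n\to\infty$ and a pilot bandwidth $h_1\to0$ with $n/h_1=T^{o(1)}$. Cut $[0,T]$ into $n$ equal windows, and let $\tilde C^{(j)}$ be the estimate $\tilde C_{\hat\mu,h_1}(t)$ computed from window $j$ alone. Put
$$
s_n=\frac1{n-1}\sum_{j=1}^{n-1}(\tilde C^{(j+1)}-\tilde C^{(j)})^2,\qquad
\hat H=\max\Big\{\log_2\frac{s_{2n}}{s_n},\frac1n\Big\},
$$
where $s_{2n}$ uses $2n$ windows and the same $h_1$. Define
$$
\hat v=\frac{\{\tilde C_{\hat\mu,h}(t)+\hat\mu^2\}_+\int w^2}{Th}+\frac{s_n\,n^{-\hat H}}{4(1-2^{-\hat H})},\tag{5.1}
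$$
with the last term taken as zero if $s_n=0$.

**Theorem 5.1.** *Let $t>0$ and $C(t)+\mu^2>0$, and let $C$ be twice continuously differentiable near $t$. Suppose that $Th\to\infty$, $Th^5\to0$, and one of the following holds.*

*(a) For some $0<\theta'<\theta\le1$, we have $Th=O(T^{\theta'})$, and $E|U_T|+E\bar\xi^{\,2}=O(T^{-\theta/2})$ uniformly over small bandwidths.*

*(b) Assumption 4 holds with $H<1$, $J_1(t)\ne0$ and $\gamma(r)=c_\gamma r^{-H}\{1+O(r^{-\epsilon})\}$.*

*Then*
$$
\{\tilde C_{\hat\mu,h}(t)-C(t)\}/\sqrt{\hat v}\xrightarrow{D}N(0,1).
$$

The proofs of Theorems 4.2 and 4.3 give the moment bound in (a). It holds with $\theta=1$ in the mixing case, and with any $\theta<\min(1,dH)$ at a regular lag. One can always take $\theta'=4/5$ when $\theta>4/5$.

Hence the interval $\tilde C_{\hat\mu,h}(t)\pm1.96\sqrt{\hat v}$ has asymptotic coverage 95% in model (4.2) for **every** $H>0$. It uses neither $H$ nor the form of $g$.

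**Length of the interval.** Take $h=T^{-1/5}/\log T$. In case (b) with $H<4/5$, the proof shows that the length has order $T^{-H/2}$. In model (4.2), no estimator improves on this order, even when only $M$ is unknown.

**Proposition 5.2.** *In model (4.2), write $C(t;M)$ for the ACF and let $M_1=M_0e^{\sqrt{\gamma(T)}}$. Any estimator $\hat c$ based on both $N$ and $\lambda$ on $[0,T]$ satisfies*
$$
\max_{i=0,1}P_{M_i}\big\{|\hat c-C(t;M_i)|\ge C(t;M_0)\sqrt{\gamma(T)}\big\}\ge0.3 .
$$

## 6. Conclusion

The Poisson variation of a kernel correlation estimate is asymptotically normal and independent of the rate, however slowly the rate forgets its past. This reduces the limit problem to one about the rate itself. We solved that problem for the ACF under Gaussian and renewal long memory.

Several points remain open. In the exceptional case $\nu=\hat\mu$, $m>2k=1/H$, the limit $V$ in Theorem 4.3(ii) is zero, and we have not identified the finer limit. When the limit is Rosenblatt or stable, Theorem 5.1 applies only if the bandwidth is small enough for the Poisson variation to dominate. Our results are asymptotic and concern fixed lags, and we have not studied the finite-sample choice of $n$ and $h_1$.

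## Supplement: Technical proofs

We extend $N$ to the whole line. Bandwidths lie in a bounded range $(0,h_0]$, and $L$ exceeds $2bh_0$ plus every lag considered. Constants $c$ do not depend on $T$ or $h$.

The rate is continuous in $L^q$ whenever $E\lambda(0)^q<\infty$ with $q\geq1$. Indeed,
$$
E|\lambda(u)-\lambda(0)|^q=E\int_0^1|\lambda(s+u)-\lambda(s)|^q\,ds\to0\qquad(u\to0),
$$
by continuity of translations and dominated convergence.

### Proof of Theorem 3.1

Steps 1–4 treat $\nu=\mu$.

*Step 1: expansion.* Put $\tilde N(dx)=N(dx)-\lambda(x)dx$, $\xi_h=f_h*\xi$ and $F_{j,s}(x)=f_h(x-s-t_j)$. For $K\subset\{1,\dots,p\}$ define
$$
I_K(s)=\int_{\ne}\prod_{j\in K}F_{j,s}(x_j)\tilde N(dx_j),\qquad Y_K(s)=I_K(s)\prod_{j\notin K}\xi_h(s+t_j).
$$
Since $N-\mu\,dx=\tilde N+\xi\,dx$,
$$
\check C_\mu-C_\mu^\circ=\frac1{|\mathcal T|}\sum_{K\ne\emptyset}\int_{\mathcal T}Y_K(s)\,ds.\tag{S.1}
$$
Given $\lambda$, the $I_K$ are multiple Poisson integrals [Last and Penrose (2018), Chapter 12]. They are centered, integrals of different orders are orthogonal, and
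$$
E_\lambda I_K(s)I_K(s')=\sum_\sigma\prod_{j\in K}\int F_{j,s}F_{\sigma(j),s'}\,\lambda\,dx,\tag{S.2}
$$
where $\sigma$ runs over the permutations of $K$. The analogous formula holds for any two such integrals of equal order.

Thus $E_\lambda Y_K(s)Y_K(s')$ contains $2p-|K|\le2p-1$ factors $\lambda$ or $\xi$. By Hölder's inequality, its $L^1$ norm is at most
$$
c\sum_\sigma\prod_{j\in K}w_h(s+t_j-s'-t_{\sigma(j)}).
$$
Integrate one factor in $s'$ and bound the others by $c/h$. For every interval $\Delta$ this gives
$$
E\Big(\int_\Delta Y_K(s)\,ds\Big)^2\le c|\Delta|h^{1-|K|}.\tag{S.3}
$$
We may therefore take $T$ to be an integer and replace $\mathcal T$ by $[0,T]$.

*Step 2: a conditional criterion.* Take a fixed linear combination of the $Y_K$, possibly for several $\mathbf t$. Let $X_i$ be $(h^{p-1}/T)^{1/2}$ times its integral over $[i,i+1]$, for $0\le i<T$. Given $\lambda$, these variables are centered and have a fixed finite range of dependence.

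The row sums of such an array converge to $N(0,\sigma^2)$ if their variance tends to $\sigma^2$, the sum of the individual variances is bounded, and the Lindeberg condition holds [Orey (1958); see Janson (2021), Theorem 1.1]. It is enough that the conditional variance and the conditional Lindeberg sums converge in probability, and that $\sum_iE_\lambda X_i^2$ is almost surely bounded. Indeed, every subsequence then has a further subsequence along which the theorem applies for almost every $\lambda$.

*Step 3: fixed $h$.* Let $Y$ be the linear combination. We may include a multiple of $I_{\{1\}}(s)$ in it; the time average of this term is $\hat\mu-\bar\lambda+O_{L^2}(1/T)$.

The function $G(s)=\int E_\lambda Y(s)Y(s+u)\,du$ is an integrable stationary functional of $\lambda$, and its integrand vanishes for $|u|>L$. By the ergodic theorem,
$$
T^{-1}\operatorname{var}_\lambda\int_0^TY\,ds=T^{-1}\int_0^TG\,ds+O_{L^1}(1/T)\to EG(0)\quad\text{in }L^1.
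$$
The variables $\sqrt TX_i$ form a stationary square-integrable sequence that does not depend on $T$. Hence $\sum_iE_\lambda X_i^2$ is almost surely bounded, by Birkhoff's theorem. The expected Lindeberg sum tends to zero by dominated convergence. Step 2 now applies.

For $p=2$ and away from the endpoints, the first-order terms in (S.1) integrate $\int\psi(u)\xi(x+u)\,du$ against $\tilde N(dx)$. The second-order term has kernel $w_h(y-x-t)$. Formula (S.2) then gives the variance in (ii).

*Step 4: $h\to0$.* By (S.3), only $I=I_{\{1,\dots,p\}}$ contributes.

We first truncate. Given $\lambda$, split $N$ into independent Poisson processes $N^R$ and $N'$ with rates $\lambda\wedge R$ and $(\lambda-R)_+$. The integral $I^R$ built from $N^R$ equals $E(I\mid\lambda,N^R)$. Orthogonality, (S.2) and Hölder's inequality give
$$
E\Big(\int_0^T(I-I^R)\Big)^2=E\Big(\int_0^TI\Big)^2-E\Big(\int_0^TI^R\Big)^2\le cTh^{1-p}\|(\lambda(0)-R)_+\|_p .
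$$
The variance in (i) also converges as $R\to\infty$. We may thus assume $\lambda\le R$.

Consider the conditional covariance of the integrals for $\mathbf t$ and $\mathbf t'$. For small $h$, a permutation $\sigma$ contributes only if $t_j-t'_{\sigma(j)}$ does not depend on $j$. Both vectors are ordered and start at zero, so this forces $\mathbf t=\mathbf t'$, with $\sigma$ fixing $\mathbf t$. The cross-covariances therefore vanish, and the normalized conditional variance is
$$
\pi(\mathbf t)\frac{h^{p-1}}T\iint_{[0,T]^2}\prod_{j=1}^p\Big\{\int F_{j,s}F_{j,s'}\lambda\,dx\Big\}\,ds\,ds'.
$$
Replace the $j$th factor by $\lambda(s+t_j)w_h(s-s')$. The total $L^1$ error is at most $c\sup_{|u|\le bh}E|\lambda(u)-\lambda(0)|$, which tends to zero. Since $h^{p-1}\int w_h^p=\int w^p$, the ergodic theorem yields the variance in (i). Also $\sum_iE_\lambda X_i^2\le c$, by (S.2).

It remains to check the Lindeberg condition. Let $\omega(\mathbf x)=\int_i^{i+1}\prod_jF_{j,s}(x_j)\,ds$. Then $\int\omega=1$ and $\omega\le ch^{1-p}$, and $\omega$ is supported in $\Delta^p$ for an interval $\Delta$ of bounded length. With $\Gamma=N+R\,dx$,
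$$
\Big|\int_i^{i+1}I\,ds\Big|\le Q:=\int_{\ne}\omega\,d\Gamma^{\otimes p}\le ch^{1-p}\Gamma(\Delta)^p .
$$
The multivariate Mecke formula [Last and Penrose (2018), Chapter 4] gives
$$
E_\lambda\{Q\,\Gamma(\Delta)^{2p}\}\le(2R)^pE_\lambda(\Gamma(\Delta)+p)^{2p}\le c.
$$
Hence $E_\lambda Q^3\le ch^{2(1-p)}$, and
$$
\sum_iE_\lambda|X_i|^3\le c(Th^{p-1})^{-1/2}\to0.
$$
Step 2 applies again.

*Step 5: estimated mean.* Let $\check C_K$ and $C_K^\circ$ be the statistics with $\nu=\mu$ that keep only the factors $j\in K$, still averaged over $\mathcal T$. Then
$$
\check C_{\hat\mu}=\sum_K(\mu-\hat\mu)^{p-|K|}\check C_K,\qquad C^\circ_{\hat\mu}=\sum_K(\mu-\bar\lambda)^{p-|K|}C_K^\circ .
$$
We have $\bar\lambda\to\mu$, $\hat\mu-\bar\lambda=O_p(T^{-1/2})$ and $C_K^\circ=O_p(1)$. By (S.3), $\check C_K-C_K^\circ=O_p((Th^{p-1})^{-1/2})$. Subtracting the two expansions gives
$$
\check C_{\hat\mu}-C^\circ_{\hat\mu}=\check C_\mu-C_\mu^\circ-(\hat\mu-\bar\lambda)\sum_{|K|=p-1}C_K^\circ+o_p((Th^{p-1})^{-1/2}).
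$$
If $h\to0$, the term containing the sum is negligible. If $h$ is fixed, the sum converges to a constant, which is zero for $p=2$, and the joint convergence in Step 3 finishes the proof. ∎

### Proof of Corollary 3.2

Conditioning on $\lambda$ gives
$$
Ee^{i\theta a_T(\check C_\nu-c_T)}=e^{-\theta^2\kappa^2\tau^2/2}\,Ee^{i\theta a_T(C_\nu^\circ-c_T)}+o(1).
$$
The Gaussian factor is continuous and never zero. Lévy's continuity theorem therefore gives the equivalence and the form of the limit. Cramér's decomposition theorem gives the statement on normality.

For $a_T=\sqrt{Th^{p-1}}$ and $\theta=1$, the left side has modulus at most $e^{-\tau^2/2}+o(1)$. This proves the last claim. ∎

### Proof of Proposition 3.3

Let $\lambda$ be constant on the cells of a uniformly shifted grid of mesh $4L$, with i.i.d. Pareto values of index $\alpha\in(\max(q,2),3)$. The second-order integral in (S.1) is $O_p(\sqrt T)$, because its bound in (S.3) uses only two moments.

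Let $\Lambda$ be the largest value among the cells inside $[0,T]$. It has exact order $T^{1/\alpha}$ in probability. Given $\lambda$, the first-order integrals contain an independent summand from the middle half of that cell. This summand is $2(\Lambda-\mu)$ times a centered Poisson variable of parameter $2L\Lambda$.

The atoms of that Poisson law are $O(\Lambda^{-1/2})$. So, for fixed $x$, the conditional probability that the first-order part lies in $[-x\sqrt T,x\sqrt T]$ is $O\{(1+x\sqrt T/\Lambda)\Lambda^{-1/2}\}$. This tends to zero in probability since $\alpha<3$. ∎

### Proof of Lemma 4.1

Let $\omega(x,y)=\int_{\mathcal T}f_h(x-s)f_h(y-s-t)\,ds$. Then $0\le\omega(x,y)\le w_h(y-x-t)$. The upper bound is attained for $x\in[2bh,T-2bh-t]$, and $\omega=0$ for $x\notin[0,T]$.

The difference $\hat C_{\nu,h}-\check C_\nu$ equals $|\mathcal T|^{-1}\int\omega(x,x)N(dx)$. In $L^1$, this differs from $\hat\mu w_h(t)$ by at most $cw_h(t)(t+4bh)/T$. That bound is $O(1/T)$, because $w_h(t)=0$ for $t\ge2bh$. This proves the first identity.

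Next,
$$
|\mathcal T|C_\mu^\circ=\iint\omega(x,y)\xi(x)\xi(y)\,dx\,dy=\int w_h(u-t)\int_0^T\xi(x)\xi(x+u)\,dx\,du+O_{L^1}(1).
$$
Shifting $x$ when $u<0$ gives the second identity for $\nu=\mu$.

The averages of $\xi_h(s)$ and $\xi_h(s+t)$ over $\mathcal T$ are both $\bar\xi+O_{L^2}(1/T)$. Hence $C_{\hat\mu}^\circ=C^\circ_\mu-\bar\xi^{\,2}+O_{L^1}(1/T)$. ∎

In the same way, $\tilde C_{\hat\mu,h}=\tilde C_{\mu,h}-(\hat\mu-\mu)^2+O_{L^1}(1/T)$. Also $E(\hat\mu-\mu)^2=\mu/T+E\bar\xi^{\,2}$. Together with (S.3), this gives a bound that we use later:
$$
E|\tilde C_{\hat\mu,h}(t)-C_h(t)-U_T|\le c\{(Th)^{-1/2}+E\bar\xi^{\,2}\}.\tag{S.4}
$$

### Proof of Theorem 4.2

We use the following result [Ibragimov (1975); Peligrad (1982)]. Let $S_n$ be the partial sums of a centered, square-integrable, strictly stationary sequence whose mixing coefficients satisfy $\sum_j\rho(2^j)<\infty$. Then $ES_n^2\le cnES_1^2$, where $c$ depends only on a bound for these coefficients. Moreover, $ES_n^2/n$ has a limit $\sigma^2\geq0$, and $S_n/\sqrt n\xrightarrow{D}N(0,\sigma^2)$.

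Apply this to the integrals over unit intervals that make up any linear combination of $U_T$ and $\bar\xi$. Their variances are bounded uniformly in $h$, and their mixing coefficient at a large distance $j$ is at most $\rho(j-L-1)$. Hence $EU_T^2+E\bar\xi^{\,2}\le c/T$. For fixed $h$, the vector $\sqrt T(U_T,\bar\xi)$ is asymptotically normal. The claims about $\tilde C_{\nu,h}$ now follow from (4.1).

For (1.1), write
$$
\hat C_{\mu,h}-E\hat C_{\mu,h}=\{U_T+w_h(t)\bar\xi\}+\{\check C_\mu-C^\circ_\mu+w_h(t)(\hat\mu-\bar\lambda)\}+O_{L^2}(1/T).
$$
The endpoint errors of Lemma 4.1 are $O(1/T)$ in $L^2$ here, because $h$ is fixed and fourth moments are finite. The two braces are uncorrelated. After multiplication by $\sqrt T$, they have independent normal limits by Theorem 3.1(ii), and their variances converge to those of the limits. ∎

### Proof of Theorem 4.3

*Step 1: levels and increments.* Since $\gamma(r)\to0$, we have $|\gamma(u)|<1$ for $u\ne0$. Fatou's lemma in the spectral representation gives $\liminf_{u\to0}(1-\gamma(u))/u^2>0$. Hence $1-\gamma(u)\ge cu^2$ and $1+\gamma(u)\ge c$ on $(0,L]$, for some $c>0$. For such $u$, put
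$$
D_u(s)=\frac{W(s+u)-W(s)}{\sqrt{2-2\gamma(u)}},\qquad
S_u(s)=\frac{W(s+u)+W(s)}{\sqrt{2+2\gamma(u)}}=\beta_uW(s)+\beta_u'D_u(s).
$$
These are independent standard normal variables. Both $\beta_u=\{2/(1+\gamma(u))\}^{1/2}$ and $\beta_u'$ are bounded.

By the mean value theorem and Assumption 4, uniformly in $u,v\in(0,L]$ and for all real $r$,
$$
|ED_u(0)W(r)|+|ED_u(0)D_v(r)|\le\delta(r):=c(1+|r|)^{-1-\epsilon}.\tag{S.5}
$$
Let $\varrho(r)=\min\{1,\ c(1+|r|)^{-H}+c\delta(r)\}$ with $c$ large. This function bounds every covariance at lag $r$ among $W$ and the $D_u$. It also bounds the operator norm of the cross-covariance matrix of $(S_u,D_u)(0)$ and $(S_u,D_u)(r)$.

*Step 2: expansion.* Write
$$
\xi(s)\xi(s+u)=\sum_{i,j}a_{ij}(u)\mathrm{He}_i(S_u(s))\mathrm{He}_j(D_u(s)).
$$
Adding $x$ to $W$ adds $\beta_ux$ to $S_u$ and leaves $D_u$ unchanged. This shift has a square-integrable likelihood ratio, so we may take expectations term by term. We obtain (4.3) with
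$$
J_q(u)=\beta_u^qa_{q0}(u)=\beta_u^q\,E[\xi(0)\xi(u)\mathrm{He}_q(S_u(0))]/q!.
$$
The last expression is continuous on $[0,L]$, so $J_q^h\to J_q^*$.

Now substitute $S_u=\beta_uW+\beta'_uD_u$. The projection of $\xi(s)\xi(s+u)$ on the $q$th Wiener chaos becomes
$$
J_q(u)\mathrm{He}_q(W(s))+\sum_{j=1}^qc_{qj}(u):\!W(s)^{q-j}D_u(s)^j\!:\,,\tag{S.6}
$$
where the colons denote Wick products and each $c_{qj}$ is bounded in $u$. Every term of the sum has a factor $D_u$. By (S.5), its covariance at lag $r$ is $O(\delta(r))$, so its time average is $O_{L^2}(T^{-1/2})$.

Let $\epsilon_n$ be the supremum over $u\in[0,L]$ of the $L^2$ norm of the part of $\xi(0)\xi(u)$ of chaos order above $n$. By $L^2$ continuity in $u$ and compactness, $\epsilon_n\to0$. On the $q$th chaos, the cross-covariance matrix acts through its $q$th tensor power, as in Arcones (1994). So this part has covariance at most $\epsilon_n^2\varrho(r)^{n+1}$ in absolute value at lag $r$. Minkowski's inequality in $u$ shows that the corresponding part of $U_T$ satisfies
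$$
EU_{T,>n}^2\le\frac{2\epsilon_n^2}T\int_0^T\varrho(r)^{n+1}\,dr.\tag{S.7}
$$
Put $\eta_q=T^{-1}\int_0^T\mathrm{He}_q(W(s))\,ds$. For each $n\ge0$ we conclude that, uniformly in $h$,
$$
E\Big(U_T-\sum_{q=1}^nJ_q^h\eta_q\Big)^2\le\frac{c_n}T\int_0^T(1+r)^{-(n+1)H}\,dr\qquad(T\geq 1).\tag{S.8}
$$
The same bound holds for $\bar\xi-\sum_{q=1}^ng_q\eta_q$, directly from the Hermite expansion of $g$. In particular,
$$
E\bar\xi^{\,2}\le \frac cT\int_0^T(1+r)^{-kH}\,dr.\tag{S.9}
$$

*Step 3: cases (ii) and (iii).* Take $L\ge1$. For $0<u\le1$, the difference $\mathrm{He}_q(W(i+u))-\mathrm{He}_q(W(i))$ is a combination, with bounded coefficients, of Wick products containing $D_u(i)$. By (S.5),
$$
\eta_q=T^{-1}\sum_{1\le i\le T}\mathrm{He}_q(W(i))+O_{L^2}(T^{-1/2}).
$$
Hence $\gamma(T)^{-q/2}\eta_q\xrightarrow{D}\zeta_q$, jointly for $qH<1$. For $qH=1$, Theorem 1′ of Breuer and Major (1983) gives $\sqrt{T/\log T}\,\eta_q\xrightarrow{D}N(0,2\,q!\,c_\gamma^q)$.

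For $1\le q<d$ and large $T$ we have $J_q^h=0$. So (S.8) with $n=d$ yields
$$
a_TU_T=J_d^*a_T\eta_d+o_p(1).
$$
This settles the case $\nu=\mu$.

If $\nu=\hat\mu$, then $d\le2k$. By (S.9), $a_T\bar\xi^{\,2}=o_p(1)$ in case (ii), and also in case (iii) when $d<2k$. In case (iii) with $d=2k$, we have $a_T\bar\xi^{\,2}=g_k^2\{\gamma(T)^{-k/2}\eta_k\}^2+o_p(1)$. This proves (ii) and (iii).

*Step 4: case (i).* Choose a finite $n<d$ with $(n+1)H>1$. By (S.8), $U_T=O_p(T^{-1/2})$. If $\nu=\hat\mu$, then $kH>1/2$, and $\bar\xi^{\,2}=o_p(T^{-1/2})$ by (S.9). This proves the claim for $h\to0$.

For fixed $h$ we must show that $\sqrt TU_T$ is asymptotically normal. By (S.7), it suffices to treat finitely many chaos components. If $qH\le1$, then $J_q^h=0$, so the first term of (S.6) disappears after integration in $u$. Every component therefore has an integrable covariance function, and its normalized variance converges.

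We use the fourth moment theorem [Nualart and Peccati (2005); Peccati and Tudor (2005)]. It states that multiple Wiener integrals of distinct orders with convergent variances have independent normal limits if, for each order $q$, the contractions of orders $r=1,\dots,q-1$ of the kernel tend to zero.

The squared norm of such a contraction is bounded by finitely many terms of the form
$$
cT^{-2}\int_{[0,T]^4}e_1(s_1-s_2)e_2(s_2-s_3)e_3(s_3-s_4)e_4(s_4-s_1)\,d\mathbf s.\tag{S.10}
$$
Here $e_1,\dots,e_4$ bound products of $r,\ q-r,\ r,\ q-r$ covariances between the Wick factors at adjacent vertices of a four-cycle. There are two cases.

Suppose $qH>1$, so that $\varrho\in L^q$. We use the standard estimate [Nourdin and Peccati (2012), Chapter 7]. Apply $x^ry^{q-r}\le x^q+y^q$ to the first two sides. Then (S.10) is at most
$$
cT^{-1}\int_{-T}^T\varrho^r\int_{-T}^T\varrho^{q-r}.
$$
Hölder's inequality, applied outside a large fixed interval, gives $\int_{-T}^T\varrho^r=o(T^{1-r/q})$ for $0<r<q$. So the bound tends to zero.

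Suppose $qH\le1$. Then each vertex carries an increment factor, so it lies on a side bounded by $\delta$. A set of sides that covers all four vertices contains two opposite sides. Bound these two by $\delta$, a third by $\varrho$, and the last by one. Then (S.10) is at most $cT^{-1}\|\delta\|_1^2\int_{-T}^T\varrho$, which tends to zero.

Thus $\sqrt TU_T$ is asymptotically normal, and (4.1) completes the proof. ∎

### Proof of Proposition 4.4

First let $g$ be a polynomial, and put $G(x)=\sum_{q\ge1}g_qx^q$. The function $g(\cdot+x)-\mu$ has Hermite coefficients $G^{(q)}(x)/q!$. So the left side of (4.3) equals
$$
\sum_{q\geq0}\gamma(u)^qG^{(q)}(x)^2/q!.
$$
The coefficients of $x$ and $x^2$ give the two formulas. For $|\gamma(u)|<1$, both sides of these formulas are continuous in $g$ in the Gaussian $L^4$ norm. Polynomials are dense in that norm, so the formulas hold in general.

Both series are analytic functions of $\gamma(u)\in(-1,1)$. The first vanishes identically exactly when $m_0=2$. The second has leading term $k\,k!\,g_k^2\gamma(u)^{k-1}$, so it never vanishes identically.

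The series for $J_{m_0}$ therefore has isolated zeros, and it has a constant sign for small positive $\gamma(u)$. Both assertions about $m$ follow. ∎

### Proof of Theorem 4.5

Number the cycles $(A_i,B_i)$ that start after time zero, and put $\ell=EA_1+EB_1$. Use the identity $\xi(s)\xi(s+u)=\xi(s)^2+\xi(s)\{\xi(s+u)-\xi(s)\}$. The contribution of cycle $i$ to $TU_T$ is then
$$
X_i=d_AA_i+d_BB_i+e_i,
$$
where $d_A=(\lambda_A-\mu)^2-C_h(t)$ and $d_B=(\lambda_B-\mu)^2-C_h(t)$.

The integrand that defines $e_i$ vanishes unless $s$ is within $L$ of the end of a sojourn. So $|e_i|\le c$. The $e_i$ are stationary, and $e_i$ is a function of cycles $i,i+1,\dots$. It is determined by cycles $i,\dots,i+j$ unless cycles $i+1,\dots,i+j$ have total length at most $L$. That event has probability at most $e^L(Ee^{-A_1-B_1})^j$.

The covariances of the $e_i$ therefore decay geometrically, uniformly in $h$, and any $n$ consecutive terms have a sum with variance at most $cn$. The Rademacher–Menshov dyadic argument gives
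$$
\max_{j\le n}\Big|\sum_{i\le j}(e_i-Ee_i)\Big|=O_p(\sqrt n\log n)=o_p(n^{1/\alpha}).
$$

Let $n(T)$ be the number of complete cycles in $[0,T]$, so that $n(T)/T\to1/\ell$. By stationarity, the two incomplete cycles contribute $O_p(1)$. For each fixed $h$, the ergodic theorem gives $U_T\to0$, and hence $EX_i=0$. Consequently
$$
TU_T=d_A\sum_{i\le n(T)}(A_i-EA_i)+d_B\sum_{i\le n(T)}(B_i-EB_i)+o_p(T^{1/\alpha}).
$$
After scaling by $T^{-1/\alpha}$, the two partial-sum processes converge in the Skorokhod topology to independent stable Lévy processes [Skorokhod (1957)]. These are almost surely continuous at $1/\ell$. Hence $a_TU_T\xrightarrow{D}V$.

The same argument gives $\bar\xi=O_p(1/a_T)$, so $a_T\bar\xi^{\,2}\to0$ in probability. ∎

### Proof of Theorem 5.1

The bias is $O(h^2)=o((Th)^{-1/2})$. In both cases $\tilde C_{\hat\mu,h}(t)$ is consistent, so the first term of (5.1) equals $\{\tau^2+o_p(1)\}/(Th)$, with $\tau>0$.

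Put $\ell=T/n$. Note that $\sqrt{s_n}$ is a seminorm of the vector of window estimates. It vanishes on constant vectors and is at most twice the maximum norm.

*Case (a).* By (S.4), $E|\tilde C^{(j)}-C_{h_1}(t)|\le T^{-\theta/2+o(1)}$. Since $n=T^{o(1)}$, it follows that $s_n=O_p(T^{-\theta+o(1)})$.

As $\hat H\ge1/n$, the second term of (5.1) is at most $ns_n=o_p(1/(Th))$. Also $V_T=o_p((Th)^{-1/2})$. Theorem 3.1 and Lemma 4.1 give the result.

*Case (b).* Let $\bar W_j$ be the average of $W$ over window $j$, and let $v(\ell)$ be its variance. The expansion of $\gamma$ gives, for some $c',\epsilon'>0$,
$$
v(\ell)=c'\ell^{-H}\{1+O(\ell^{-\epsilon'})\},\qquad
|\operatorname{cov}(\bar W_i,\bar W_j)|\le c\ell^{-H}(1+|i-j|)^{-H}.
$$
Let $s_n^W$ be the statistic $s_n$ computed from the $\bar W_j$. Its mean is $4\{v(\ell)-v(2\ell)\}$. For centered jointly normal variables, $\operatorname{cov}(X^2,Y^2)=2\operatorname{cov}(X,Y)^2$, so its variance is $O(\ell^{-2H}n^{-H})$.

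By (S.4), (S.8) with only the first chaos retained, and (S.9), there is an $\epsilon''>0$ such that
$$
E|\tilde C^{(j)}-C_{h_1}(t)-J_1^{h_1}\bar W_j|\le cT^{-H/2-\epsilon''}.
$$
Since $n=T^{o(1)}$ and $J_1^{h_1}\to J_1(t)\ne0$, the seminorm bound now yields
$$
s_n=4(1-2^{-H})(J_1^{h_1})^2\,c'\ell^{-H}\{1+O_p(n^{-H/2})\}.
$$
The same holds for $s_{2n}$, with $\ell/2$ in place of $\ell$. Thus $\hat H-H=O_p(n^{-H/2})$, and $n^{H-\hat H}\to1$ in probability. It follows that
$$
\hat v\big/\{\tau^2/(Th)+J_1(t)^2v(T)\}\to1\quad\text{in probability}.
$$

Theorem 4.3(iii) applies with $d=1$. Every subsequence has a further subsequence along which $a_T/\sqrt{Th}$ converges in $[0,\infty]$. Along it, (4.1) shows that the studentized estimate tends to $N(0,1)$. ∎

### Proof of Proposition 5.2

The function $(\gamma(r)-\gamma(T))_+$ is even, continuous, convex on $[0,\infty)$ and zero at infinity. By Pólya's criterion, it is a covariance function. On $[0,T]$ we can therefore write $W=W'+\sqrt{\gamma(T)}\,Z$, with $Z$ standard normal and independent of $W'$.

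Changing $M_0$ to $M_1$ amounts to replacing $Z$ by $Z+1$. So the two laws of the data are at total variation distance at most $2\Phi(1/2)-1<0.4$.

On the other hand,
$$
C(t;M_1)-C(t;M_0)=C(t;M_0)(e^{2\sqrt{\gamma(T)}}-1)>2C(t;M_0)\sqrt{\gamma(T)}.
$$
An estimate cannot be within $C(t;M_0)\sqrt{\gamma(T)}$ of both values. The two error probabilities therefore sum to at least $0.6$. ∎
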